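# The Proximal Complexity of Bilevel Optimization Problems with Demimetric Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider minimizing an explicitly given strongly convex function over the common fixed points of demiclosed demimetric mappings whose image under a bounded linear operator $A$ minimizes several convex functions. We count the proximal evaluations needed to bring the proximal residual below $\varepsilon$ and the fixed point residual below $\rho$. For problems of size $R$ and small tolerances, we give an inertial algorithm that uses
$$O\big(\min\{\|A\|^2R^2/\varepsilon^2,\ \|A\|R^2/(\varepsilon\rho)\}\big)$$
such evaluations. It knows neither $\|A\|$ nor $R$, its output never exceeds the optimal upper-level value, and it converges strongly as the tolerances tend to zero. For every noncompact $A$, we prove a lower bound of the same form with the essential norm in place of the norm. This bound holds even for randomized methods that may evaluate the demimetric mappings any finite number of times for free. For strict pseudocontractions, the same algorithm needs only $O(\|A\|R/\varepsilon)$ proximal evaluations, and we determine the whole transition between the two cases.

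**Keywords:** bilevel problem; demimetric mapping; inertial method; gradient sliding; oracle complexity

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces and consider the *bilevel optimization problem*
$$
\min h(x)\quad\text{s.t.}\quad x\in\Omega:=\Big\{x\in\bigcap_{i=1}^N\operatorname{Fix}U_i:\ Ax\in\bigcap_{j=1}^M\arg\min g_j\Big\}. \tag{1}
$$
Here $h$ is $\sigma$-strongly convex, $A:H_1\to H_2$ is bounded and linear, and each $g_j$ is proper, convex and lower semicontinuous. Each $U_i$ is *$\omega$-demimetric* [2] for some $\omega<1$. In terms of $T_i=\frac{1-\omega}{2}(I-U_i)$, this means
$$
\langle T_ix,x-z\rangle\ge\|T_ix\|^2,\qquad x\in H_1,\ z\in\operatorname{Fix}U_i. \tag{2}
$$

Yimer, Kumam and Gebrie [1] introduced (1) and studied a strongly convergent method for it. Following López et al. [3], their step sizes avoid $\|A\|$. They added an inertial term to gain speed and supported it with experiments, but gave no rate. We ask how much inertia, or any other device, can gain on this problem.

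Fix $\lambda>0$ and define the two lower-level residuals
$$
S(x)=\Big(\frac1N\sum_{i=1}^N\|T_ix\|^2\Big)^{1/2},\qquad E(x)=\Big(\frac1M\sum_{j=1}^M\|(I-\operatorname{prox}_{\lambda g_j})Ax\|^2\Big)^{1/2}.
$$
We call $x$ *$(\varepsilon,\rho)$-feasible* if $E(x)\le\varepsilon$ and $S(x)\le\rho$. Let $\bar x$ solve (1). We say that the problem has *size at most $R$* if $2(h(\bar x)-\min_{H_1}h)/\sigma\le R^2$, and we put
$$
a=\frac{\|A\|R}{\varepsilon},\qquad b=\frac R\rho .
$$

Without the mappings $U_i$, the standard analysis of the gradient method gives $E\le\varepsilon$ after $O(a^2)$ proximal evaluations. Nesterov's acceleration [4,5] reduces this to $O(a)$, the order that is optimal for linear equations [6]. Rates for bilevel problems with a convex minimization problem at the lower level were obtained in [7,8]. Accelerated and nearly optimal rates followed in [9–11].

When a second operator is present, the *sliding* methods of Lan [12] and Lan and Ouyang [13] keep the accelerated count for the smooth term. The extra work falls on the second operator alone. These methods, like the recent decomposition method of [14], require that operator to be monotone. The operators $T_i$ need not be monotone. However, their zero sets are convex and every evaluation gives a separating half-space, so one might expect sliding to remain possible.

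We show that it is not, and we find the exact cost. Let $\kappa\in[0,\infty]$ measure how far the $U_i$ are from being strict pseudocontractions (Definition 1), and put $\bar\kappa=\min\{\kappa,1\}$. In infinite dimensions, for $a\ge64$, the optimal worst-case number of proximal evaluations is
$$
\Theta\big(a\,\min\{a,\ 1+\sqrt{\bar\kappa}\,b\}\big). \tag{3}
$$
For the full class of [1] and $1\le b\le a$, this is $\Theta(ab)$. Thus the fixed point tolerance multiplies the cost of the proximal constraints, and no finite amount of work on the $U_i$ removes the factor. If $b\ge a$, no method improves on the unaccelerated order $a^2$.

The upper bound (Theorem 1) holds for every $A$ and also gives $h(x)\le h(\bar x)$. The lower bound (Theorem 2) holds for every noncompact $A$, with its essential norm in place of $\|A\|$. Proposition 1 shows that noncompactness is necessary when the $U_i$ are free.

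Several ingredients come from earlier work. Our outer loop is the method of Beck and Sabach [7], which descends from Haugazeau's method (see [15]). Our inner loop is a variant of sliding [12,13], used to produce either a point or a cut, as in accelerated level methods [16]. The lower bound uses a chain of hidden coordinates [6,17], with odd and even links separated as in [18]. To our knowledge, the law (3) and the demimetric mapping that joins many such chains are new.

## 2. Preliminary

**Definition 1.** *The mappings $U_i$ have* defect at most *$\kappa\in[0,\infty)$ if*
$$
\langle T_ix-T_iy,x-y\rangle\ge\|T_ix-T_iy\|^2-\kappa\|x-y\|^2,\qquad x,y\in H_1,\ 1\le i\le N. \tag{4}
$$
*The value $\kappa=\infty$ imposes no condition.*

Inequality (4) is equivalent to
$$
\|U_ix-U_iy\|^2\le\Big(1+\frac{4\kappa}{1-\omega}\Big)\|x-y\|^2+\omega\|(I-U_i)x-(I-U_i)y\|^2 .
$$
Hence $\kappa=0$ gives the $\omega$-strict pseudocontractions. For $\omega=0$, defect at most $\kappa$ means that $U_i$ is $\sqrt{1+4\kappa}$-Lipschitz.

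As in [1], $U$ is *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $Ux=x$. Put
$$
T=\frac1N\sum_iT_i,\qquad f(x)=\frac1M\sum_j\min_{y\in H_2}\Big\{\lambda g_j(y)+\frac12\|y-Ax\|^2\Big\}.
$$
Then $\nabla f(x)=\frac1M\sum_jA^*(I-\operatorname{prox}_{\lambda g_j})Ax$. We write $\ell_y(x)=f(y)+\langle\nabla f(y),x-y\rangle$.

**Lemma 1.** *For $x,y\in H_1$ and $z\in\Omega$, we have*

(i) $\langle Tx,x-z\rangle\ge S(x)^2\ge\|Tx\|^2$;

(ii) $\langle\nabla f(x),x-z\rangle\ge E(x)^2$ *and* $\|\nabla f(x)\|\le\|A\|E(x)$;

(iii) $f(x)-f(z)\ge\frac12E(x)^2$ *and* $|E(x)-E(y)|\le\|A(x-y)\|$;

(iv) $\ell_y(x)\le f(x)\le\ell_y(x)+\frac12\|A(x-y)\|^2$.

**Proof.** Part (i) follows by averaging (2). The Moreau envelope of $\lambda g_j$ is convex, and its gradient $I-\operatorname{prox}_{\lambda g_j}$ is firmly nonexpansive and vanishes at $Az$ [19]. This gives (ii), (iv) and the second part of (iii). The first part of (iii) follows from $g_j(\operatorname{prox}_{\lambda g_j}Ax)\ge g_j(Az)$. $\square$

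Consequently, the sets
$$
K_S(x)=\{u:\langle Tx,x-u\rangle\ge S(x)^2\},\qquad K_E(x)=\{u:\langle\nabla f(x),x-u\rangle\ge E(x)^2\}
$$
contain $\Omega$. If $\Omega\ne\emptyset$ and the corresponding residual is positive, they are half-spaces, with
$$
\operatorname{dist}(x,K_S(x))\ge S(x),\qquad \operatorname{dist}(x,K_E(x))=\frac{E(x)^2}{\|\nabla f(x)\|}\ge\frac{E(x)}{\|A\|}. \tag{5}
$$

**Definition 2.** *A* proximal call *evaluates all the $\operatorname{prox}_{\lambda g_j}$ at one point of $H_2$. A* mapping call *evaluates all the $U_i$ at one point of $H_1$. A* method *chooses its calls, its stopping time and its output as measurable functions of the previous answers and a random seed. It must stop almost surely on every problem of the class under consideration.*

There is no linear span condition, and the query points need not be bounded.

The *essential norm* $\|A\|_e$ is the distance from $A$ to the compact operators.

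**Lemma 2.** *If $0<L<\|A\|_e$, there are orthonormal sequences $\{u_k\}\subset H_1$ and $\{w_k\}\subset H_2$ such that $A^*w_k=\mu_ku_k$ with $\mu_k\ge L$.*

**Proof.** The restriction of $A^*$ to any closed subspace of finite codimension has norm at least $\|A\|_e$. Choose inductively a unit vector $w_k$, orthogonal to $w_i$ and $AA^*w_i$ for all $i<k$, with $\mu_k=\|A^*w_k\|\ge L$. Put $u_k=A^*w_k/\mu_k$. $\square$

## 3. Main Results

**Assumption 1.** *In problem (1), the set $\Omega$ is nonempty and:*

- **A1.** *$A$ is a nonzero bounded linear operator.*
- **A2.** *$h$ is continuously differentiable and $\sigma$-strongly convex.*
- **A3.** *The $U_i$ are $\omega$-demimetric and demiclosed, with defect at most $\kappa\in[0,\infty]$.*
- **A4.** *The $g_j$ are proper, convex and lower semicontinuous.*

We regard $h$, $\sigma$ and $\omega$ as known. As in [7], auxiliary convex problems that involve only $h$ and known vectors are solved exactly and are not counted. After rescaling $h$, we assume $\sigma=2$. Thus $h(\bar x)-\min h\le R^2$, and
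$$
h(u)\ge h(c)+\|u-c\|^2\quad\text{for all }u\in D(c):=\{u:\langle\nabla h(c),u-c\rangle\ge0\}. \tag{6}
$$
In particular, the closed convex set
$$
B(c,r)=\{u\in D(c):h(u)\le h(c)+r^2\}
$$
contains $c$ and lies in the ball of radius $r$ about $c$.

The first procedure searches this set. It uses a running estimate $L$ of $\|A\|$, which is retained between uses.

---

**Procedure 1:** Inertial search in $B=B(c,r)$.

**Initialization:** Put $\bar W=50r^2/\rho^2$ and $\Lambda=\rho^2/(25\varepsilon^2)$. Set $x=z=p=c$, $v=0$ and $W=\Psi=0$.

**Step 1.** Let $\tau$ be the largest number in $(0,\bar W-W]$ with $\Lambda L^2\tau^2\le W+\tau$. Put
$$\theta=\frac{\tau}{W+\tau},\qquad m=\lceil\tau\rceil,\qquad \eta=\frac\tau m,\qquad y=x+\theta(z-x),$$
and compute $\nabla f(y)$.

**Step 2.** Starting from $p_0=p$, compute
$$
p_{t+1}=P_B\Big(\frac{mp_t+z-\tau(Tp_t+\Lambda\nabla f(y))}{m+1}\Big)\quad(0\le t<m),\qquad z^+=\frac1m\sum_{t=1}^mp_t .
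$$

**Step 3.** If $\|A(z^+-z)\|>L\|z^+-z\|$, reject this trial, double $L$ and go to Step 1.

**Step 4.** Accept the trial. Add $\eta\sum_{t<m}(Tp_t+\Lambda\nabla f(y))$ to $v$, and add $\eta\sum_{t<m}S(p_t)^2$ to $\Psi$. Replace $(x,z,p,W)$ by $(x+\theta(z^+-x),\,z^+,\,p_m,\,W+\tau)$. If $W<\bar W$, go to Step 1.

**Step 5.** Return $x$, $v$ and $\Gamma=r^2E(x)^2/\varepsilon^2+\Psi/2-r^2$.

---

**Lemma 3.** *Suppose that $0<L\le2\|A\|$ on entry. Then this bound persists, Procedure 1 stops after at most $1+6\|A\|r/\varepsilon$ accepted trials, and $x\in B$. Moreover:*

(i) *If $\Gamma>0$, the half-space $K=\{u:\langle v,u\rangle\le\min_B\langle v,\cdot\rangle-\Gamma\}$ contains $\Omega$ and is disjoint from $B$.*

(ii) *If $\Gamma\le0$, then $E(x)\le\varepsilon$. If also $\kappa r^2\le\rho^2/16$, then $S(x)\le\rho$.*

**Proof.** A rejection requires $L<\|A\|$, so there are finitely many rejections and $L\le2\|A\|$ throughout. In every accepted trial except possibly the last,
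$$
\sqrt{W+\tau}-\sqrt W\ge\frac{\tau}{2\sqrt{W+\tau}}=\frac1{2L\sqrt\Lambda}.
$$
Since $\Lambda\bar W=2r^2/\varepsilon^2$, the bound on the number of accepted trials follows.

Fix an accepted trial and $u\in B$. The projection in Step 2 satisfies
$$
\Big\langle\eta(Tp_t+\Lambda\nabla f(y))+\tfrac1m(p_{t+1}-z)+p_{t+1}-p_t,\ p_{t+1}-u\Big\rangle\le0 .
$$
By Jensen's inequality, $\frac1m\sum_t\langle p_{t+1}-z,p_{t+1}-u\rangle\ge\langle z^+-z,z^+-u\rangle$. Summing over $t$ and expanding the inner products, we get
$$
\begin{aligned}
&\Lambda\tau\langle\nabla f(y),z^+-u\rangle+\tfrac12\|z^+-z\|^2+\sum_{t<m}\big[\eta\langle Tp_t,p_{t+1}-u\rangle+\tfrac12\|p_{t+1}-p_t\|^2\big]\\
&\qquad\le\tfrac12\big(\|p-u\|^2-\|p_m-u\|^2+\|z-u\|^2-\|z^+-u\|^2\big).
\end{aligned} \tag{7}
$$
The new point $x^+=x+\theta(z^+-x)$ satisfies $x^+-y=\theta(z^+-z)$. Lemma 1 (iv), the test in Step 3 and the choice of $\tau$ give
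$$
(W+\tau)f(x^+)\le Wf(x)+\tau\ell_y(u)+\tau\langle\nabla f(y),z^+-u\rangle+\frac1{2\Lambda}\|z^+-z\|^2. \tag{8}
$$

Now number the inner steps of all accepted trials consecutively, and let $\eta_t\le1$ be their weights. Then $\sum_t\eta_t=\bar W$, and the final point is $x=\bar W^{-1}\sum_t\eta_tp_{t+1}\in B$. Define an affine function on $H_1$ by
$$
G(u)=\Lambda\Big(\bar Wf(x)-\sum_{\text{accepted}}\tau\,\ell_y(u)\Big)+\sum_t\big[\eta_t\langle Tp_t,p_{t+1}-u\rangle+\tfrac12\|p_{t+1}-p_t\|^2\big].
$$
Its gradient is $-v$. Adding $\Lambda$ times (8) to (7) and telescoping, we obtain
$$
G(u)\le\|u-c\|^2\le r^2,\qquad u\in B. \tag{9}
$$

(i) Let $u\in\Omega$. By Lemma 1 (i) and Young's inequality, the $t$-th bracket in $G(u)$ is at least $(\eta_t-\eta_t^2/2)S(p_t)^2$. Together with Lemma 1 (iii) and (iv), this gives
$$
G(u)\ge\tfrac12\Lambda\bar WE(x)^2+\tfrac12\Psi=r^2+\Gamma .
$$
By (9), $\langle v,u'-u\rangle=G(u)-G(u')\ge\Gamma$ for every $u'\in B$. This proves (i).

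(ii) If $\Gamma\le0$, then $E(x)\le\varepsilon$ and $\Psi/\bar W\le\rho^2/25$. Suppose that $\kappa r^2\le\rho^2/16$, and put $\Delta_t^2=\frac1N\sum_i\|T_ip_t-T_ix\|^2$.

Since $\sum_t\eta_t(p_{t+1}-x)=0$, we may replace $Tp_t$ by $Tp_t-Tx$ in $G(x)$. Using (4), Young's inequality and $\|p_t-x\|\le2r$, we get
$$
r^2\ge G(x)\ge\tfrac12\sum_t\eta_t\Delta_t^2-4\kappa r^2\bar W .
$$
Finally, $S(x)\le S(p_t)+\Delta_t$ for every $t$. Averaging with the weights $\eta_t/\bar W$ and applying the Cauchy–Schwarz inequality yields
$$
S(x)\le\frac\rho5+\Big(\frac{\rho^2}{25}+8\kappa r^2\Big)^{1/2}\le\rho .\qquad\square
$$

---

**Algorithm 1:** Self-adaptive inertial algorithm with tolerances $\varepsilon,\rho>0$.

**Initialization:** Set $c=\arg\min_{H_1}h$. No point is stored.

**Step 1.** If a stored point $\hat x$ satisfies $h(\hat x)\le h(c)$, return $\hat x$.

**Step 2.** If $S(c)>\rho$, put $C=D(c)\cap K_S(c)$ and go to Step 5.

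**Step 3.** If $E(c)\le\varepsilon$, return $c$. Otherwise put $C=D(c)\cap K_E(c)$. The first time this happens, initialize $r=E(c)^2/\|\nabla f(c)\|$ and $L=\|\nabla f(c)\|/E(c)$.

**Step 4.** Run Procedure 1 on $B(c,r)$ and apply the first rule that fits:

- (a) If $\Gamma>0$, replace $C$ by $C\cap K$, with $K$ from Lemma 3, and double $r$.
- (b) If $S(x)\le\rho$, store $x$ and halve $r$.
- (c) If $r\le\rho/2$, replace $C$ by $C\cap K_S(x)$ and double $r$.
- (d) Otherwise, halve $r$.

**Step 5.** Replace $c$ by $\arg\min_Ch$ and go to Step 1.

---

**Remark 1.** *The algorithm does not use $\|A\|$, $R$, $\kappa$ or any value of the $g_j$. Only the stored point with the least value of $h$ needs to be kept. In Procedure 1, $z-x$ is a nonnegative multiple of the preceding increment of $x$, so $y$ is an inertial extrapolation. If $h$ is the squared distance to a point, $B(c,r)$ is a ball cut by at most one half-space, and all auxiliary problems have closed-form solutions.*

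**Theorem 1.** *Let Assumption 1 hold for a problem of size at most $R$. Algorithm 1 returns an $(\varepsilon,\rho)$-feasible point $x_{\varepsilon,\rho}$ with $h(x_{\varepsilon,\rho})\le h(\bar x)$. Put*
$$
P=1+a\min\{a,\ 1+\sqrt{\bar\kappa}\,b\}.
$$
*The algorithm uses $O(P)$ proximal calls and applications of $A$ and $A^*$, and $O(b^2+P)$ mapping calls, with absolute constants. Moreover, $x_{\varepsilon,\rho}\to\bar x$ strongly as $(\varepsilon,\rho)\to(0,0)$.*

**Proof.** We call an execution of Step 4 a *round*. Its *radius* is the value of $r$ passed to Procedure 1.

**Claim 1:** *Every center $c$ satisfies $h(c)\le h(\bar x)$ and $\|c-\bar x\|\le R$. The value $h(c)$ increases by more than $\rho^2$ after a cut in Step 2, by more than $\varepsilon^2/\|A\|^2$ after any round, and by more than $r^2$ after a round of type (a) or (c) with radius $r$.*

Initially $D(c)=H_1$. If $\Omega\subset D(c)$, then $\Omega\subset C$, because all the cuts contain $\Omega$. Optimality of the next center $c^+$ gives $C\subset D(c^+)$. Thus $\Omega\subset D(c)$ always, and the first assertion follows from (6).

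The first two increases follow from (5) and (6). In case (a), the cut is disjoint from $B(c,r)$ by Lemma 3. In case (c), the cut has distance more than $\rho\ge2r$ from $x\in B(c,r)$, so it is again disjoint from $B(c,r)$. In both cases $c^+\in D(c)\setminus B(c,r)$, which proves the claim.

Since the total increase is at most $R^2$, there are at most $b^2$ cuts in Step 2 and at most $a^2$ rounds. The initial values in Step 3 satisfy
$$
\varepsilon/\|A\|<r_0\le R,\qquad \varepsilon/R\le L_0\le\|A\|, \tag{10}
$$
because $r_0=\operatorname{dist}(c,K_E(c))\le\|c-\bar x\|$ and $L_0=E(c)/r_0$. Hence Lemma 3 applies and the algorithm stops. Its output is $(\varepsilon,\rho)$-feasible and has value at most $h(\bar x)$.

If no round occurs, the counts are immediate. Otherwise $a>1$ by (10), and every radius is at most $2R$ by Claim 1.

**Claim 2:** *The squared radii of all rounds sum to at most $7R^2$.*

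The doubling rounds contribute at most $R^2$. A halving round of radius $r$ can be matched with a distinct earlier doubling round of radius $r/2$, except possibly once for each of $r_0,r_0/2,r_0/4,\dots$. The halving rounds therefore contribute at most $4R^2+\frac43r_0^2$.

**Claim 3:** *Put $r_*=\rho/(4\sqrt{\bar\kappa})\in(0,\infty]$. Each radius $r\le r_*/2$ occurs in at most nine rounds, and any such radius that occurs exceeds $\varepsilon/(2\|A\|)$.*

By Lemma 3 (ii), a round of type (d) has $r>\rho/2$ and $\kappa r^2>\rho^2/16$. Hence its radius exceeds $r_*$.

A round of type (b) with radius $r$ and center $c$ stores a point of value at most $h(c)+r^2$. Before the next round of radius $r$, there must be a doubling round of radius $r/2$. After four such doublings the center has value greater than $h(c)+r^2$, so Step 1 stops the algorithm. Thus each radius occurs in at most four rounds of type (b).

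Between two doubling rounds of radius $r\le r_*/2$ there is a halving round of radius $2r\le r_*$, which must be of type (b). So there are at most five doubling rounds of radius $r$, and at most nine rounds of that radius in all.

Finally, suppose that the smallest radius $r$ is at most $r_*/2$. Either $r=r_0$, or $r$ is reached from a round of type (b) with radius $2r$. In the second case, $2r\le\varepsilon/\|A\|$ would make Step 1 stop the algorithm immediately after that round, by Claim 1. This proves the claim.

**Claim 4:** *The stated counts hold.*

Apart from rejected trials, a round of radius $r$ and its preceding Step 3 use at most $3+6ar/R$ proximal calls. For $r\le r_*/2$, Claim 3 bounds this by $12ar/R$. These radii belong to a geometric progression, are at most $2R$, and each occurs at most nine times. Their total cost is therefore $O(a)$.

By Claim 2, the number $\nu$ of remaining rounds satisfies $\nu\le\min\{a^2,28R^2/r_*^2\}$. By the Cauchy–Schwarz inequality, their cost is at most
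$$
3\nu+6a\sqrt{7\nu}=O(a\sqrt\nu)=O\big(a\min\{a,\sqrt{\bar\kappa}\,b\}\big).
$$
By (10), there are at most $\lceil\log_2a\rceil$ rejected trials in the entire run. A final Step 3 adds at most one call. This proves the bound on proximal calls, and hence the bound on applications of $A$ and $A^*$.

A trial uses at most $1+\tau$ mapping calls. Over the accepted trials of all rounds, the numbers $\tau$ sum to at most $350b^2$ by Claim 2. For a trial rejected with $L=2^jL_0$,
$$
\tau\le\frac{\sqrt{\bar W/\Lambda}}{L}\le\frac{36\,r\varepsilon}{\rho^2L}\le72\cdot2^{-j}b^2 .
$$
Including the tests in Steps 2 and 4, we obtain $O(b^2+P)$ mapping calls.

**Claim 5:** *The outputs converge strongly.*

Let $x_n$ be outputs for tolerances tending to zero. They are bounded, since $h(x_n)\le h(\bar x)$. The $U_i$ and the nonexpansive proximal mappings are demiclosed, so every weak cluster point of $\{x_n\}$ lies in $\Omega$. Strong convexity gives
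$$
\|x_n-\bar x\|^2\le h(x_n)-h(\bar x)+\langle\nabla h(\bar x),\bar x-x_n\rangle\le\langle\nabla h(\bar x),\bar x-x_n\rangle .
$$
By the optimality of $\bar x$ on $\Omega$, the right-hand side has nonpositive upper limit. $\square$

We now prove that the proximal count cannot be improved.

**Theorem 2.** *Let $0<L<\|A\|_e$, $\omega<1$, $\kappa\in[0,\infty]$ and $R,\varepsilon,\rho>0$, with $a_L:=LR/\varepsilon\ge32$. Consider the problems satisfying Assumption 1 with this operator $A$, with $h=\|\cdot\|^2$, $N=M=2$ and size at most $R$. For every method for this class and every $\delta>0$, there is a problem on which, with probability at least $1-\delta$, the method either fails to return an $(\varepsilon,\rho)$-feasible point or makes more than*
$$
\frac1{6144}\,a_L\min\{a_L,\ 1+\sqrt{\bar\kappa}\,b\}
$$
*proximal calls. The method may know $A$ and all the parameters, and may make any finite number of mapping calls. In the hard problem, $U_1$ and $U_2$ are Lipschitz, and $g_1$ and $g_2$ are indicator functions of polyhedra.*

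The construction consists of $J$ chains of linear inequalities. Each proximal call uncovers at most one further link. The mapping $U_1$ gives no information about the start of a chain until the end of the preceding chain has been found.

**Proof.** With the convention $\rho/0=\infty$, put
$$
r=\min\Big\{\frac R2,\ \max\Big\{\frac{23\rho}{\sqrt{\bar\kappa}},\frac{16\varepsilon}L\Big\}\Big\},\qquad J=\Big\lfloor\frac{R^2}{4r^2}\Big\rfloor,\qquad m=\Big\lfloor\frac{Lr}{16\varepsilon}\Big\rfloor,
$$
$$
\alpha=\sqrt{\bar\kappa/2},\qquad\gamma=\frac r{8m^{3/2}},\qquad n=J(m+1)-1 .
$$
Then $J,m\ge1$. If $J\ge2$, then $\alpha>0$ and $r\ge16\rho/\alpha$. Also,
$$
Jm\ge\frac{a_L}{256}\cdot\frac Rr,\qquad \frac Rr\ge\max\Big\{2,\frac{\min\{a_L,\sqrt{\bar\kappa}\,b\}}{23}\Big\}\ge\frac{\min\{a_L,1+\sqrt{\bar\kappa}\,b\}}{24}.
$$
It therefore suffices to prove the assertion with $Jm$ proximal calls.

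Take $u_k,w_k,\mu_k$ from Lemma 2. We will choose indices $3\le k_0<\dots<k_n$ and a number $t^*\in(0,r)$. For $x\in H_1$ and $y\in H_2$, write
$$
s=\langle u_1,x\rangle,\qquad t=\langle u_2,x\rangle,\qquad x_i=\langle u_{k_i},x\rangle,\qquad y_i=\langle w_{k_i},y\rangle/\mu_{k_i}.
$$
Thus $(Ax)_i=x_i$. Divide $\{0,\dots,n\}$ into $J$ consecutive blocks of length $m+1$. Put $\beta_i=m^{-1/2}$ at the two ends of each block, and $\beta_i=1$ elsewhere. Each index $i$ carries one constraint:

- Constraint $0$ is the half-space $y_0\ge r$.
- If $i$ is not the first index of a block, constraint $i$ is the slab $|\beta_iy_i-\beta_{i-1}y_{i-1}|\le\gamma$.
- Every other index $i$ is a *switch*. We will choose a bounded open interval $I_i\ni t^*$ with rational endpoints, and we put
$$
q_i(x)=\min\big\{(r-x_i)_+,\ (x_{i-1}-r/4)_++2^{-i}\operatorname{dist}(t,\mathbb R\setminus I_i)\big\}.
$$

Let $Q_1$ and $Q_2$ be the intersections of the non-switch constraints with odd and even indices, respectively. Let $g_j$ be the indicator function of $Q_j$. Constraints of equal parity involve disjoint coordinates, so $P_{Q_j}$ acts on them separately.

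Fix a dense sequence $\{t_k\}_{k\ge1}$ in $[0,r]$ and define
$$
\chi(t)=\max_{k:\,t_k\ge t^*}2^{-k}(t-t_k)_+-\max_{k:\,t_k\le t^*}2^{-k}(t_k-t)_+ .
$$
The maxima are attained. The function $\chi$ is nondecreasing and $\frac12$-Lipschitz, and it vanishes only at $t^*$. Whatever $t^*$ is, we have
$$
\chi(t)\in\{0\}\cup\{2^{-k}(t-t_k):k\ge1\}. \tag{11}
$$
Let $q(x)$ be the vector of the $q_i(x)$, with Euclidean norm $|q(x)|$. Define
$$
T_1x=\tfrac12\big(s+\alpha|q(x)|\big)u_1+\chi(t)u_2-\frac{\alpha^2}2\sum_{i\text{ switch}}q_i(x)u_{k_i},\qquad T_2x=su_1,
$$
and $U_j=I-\frac2{1-\omega}T_j$. For $-1\le l\le n$, let $\mathcal P_l$ be the problem obtained by keeping only the constraints with index at most $l$.

**Claim 1:** *Every $\mathcal P_l$ belongs to the stated class.*

The mapping $T_2$ is an orthogonal projection, so it satisfies (2), and it satisfies (4) with $\kappa=0$. Because $t^*\in I_i$, the zero set of $T_1$ is
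$$
\{x:\ s=0,\ t=t^*,\ x_i\ge r\text{ for every retained switch }i\}.
$$
If $z$ lies in this set, then $q_i(x)(z_i-x_i)\ge q_i(x)^2$ and $\chi(t)(t-t^*)\ge\chi(t)^2$. The identity
$$
\tfrac12(s+e)s-\tfrac14(s+e)^2=\tfrac14(s^2-e^2) \tag{12}
$$
therefore gives
$$
\langle T_1x,x-z\rangle-\|T_1x\|^2\ge\Big(-\frac{\alpha^2}4+\frac{\alpha^2}2-\frac{\alpha^4}4\Big)|q(x)|^2\ge0 .
$$
This is (2).

Distinct switches involve disjoint pairs $(x_{i-1},x_i)$, and $\sum_{i\ge1}4^{-i}<1$. Hence $|q(x)-q(x')|\le\sqrt2\,\|x-x'\|$. Applying (12) to differences, we find
$$
\langle T_1x-T_1x',x-x'\rangle-\|T_1x-T_1x'\|^2\ge-\Big(\frac{\alpha^2}2+\frac{\alpha^2}{\sqrt2}+\frac{\alpha^4}2\Big)\|x-x'\|^2\ge-\bar\kappa\|x-x'\|^2 .
$$
Both $T_j$ are Lipschitz and depend on finitely many coordinates, so the $U_j$ are demiclosed.

Finally, take $s=0$, $t=t^*$, $x_i=r/(\beta_i\sqrt m)$ for $i\le l$, and all other components zero. This point is feasible, and its squared norm is at most $r^2+3Jr^2\le R^2$.

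**Claim 2:** *Every $(\varepsilon,\rho)$-feasible point of $\mathcal P_n$ satisfies $x_n\ge r/2$.*

We have $\sum_j\operatorname{dist}(Ax,Q_j)^2\le2\varepsilon^2$. In particular, $x_0\ge r-\sqrt2\,\varepsilon/L\ge3r/4$.

The normal vectors defining the slabs have norm at most $\sqrt2/L$. Thus the squared violations of the slab inequalities sum to at most $4\varepsilon^2/L^2$. Summing along a block shows that its first and last coordinates differ by at most
$$
\sqrt m\,\big(m\gamma+2\sqrt m\,\varepsilon/L\big)\le r/4 .
$$

If $J\ge2$, then $S(x)\le\rho$ gives $\frac14(s+\alpha|q|)^2+s^2\le2\rho^2$. Consequently $|q|\le\sqrt{10}\,\rho/\alpha<r/4$. At a switch $i$, the inequality $x_{i-1}\ge r/2$ then forces $x_i>3r/4$. The claim follows by induction over the blocks.

**Claim 3:** *We can choose $t^*$ so that, for every $\mathcal P_l$ and every choice of indices and intervals, almost surely no mapping call has $t=t^*$.*

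There are countably many choices of $l$, the indices and the rational intervals. Given these, the answer to a call depends on $t^*$ only through which of the countably many formulas in (11) applies.

Fix the discrete choices and a finite list of such formulas, one for each mapping call already answered. The $t$-coordinate of the next mapping call, on the event that it is made, is then a random variable that does not depend on $t^*$. This gives countably many random variables, each with at most countably many atoms. Choose $t^*\in(0,r)$ outside all these atoms.

**Claim 4:** *We can choose the indices and intervals so that, with probability at least $1-\delta$, the run on $\mathcal P_n$ either makes more than $Jm$ proximal calls or returns a point with $|x_n|\le\gamma/2$.*

Let $\nu(i)$ be the number of non-switch indices in $\{0,\dots,i\}$, so that $\nu(n)=Jm+1$. Define *stage $i$* of a run as its initial part up to the submission of the $\nu(i)$-th proximal query. That query is included, but its answer is not. If there is no such query, stage $i$ is the whole run, including the output.

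Suppose that the constraints with index less than $i$ have been chosen. Let $Z_i$ be the set of query points, and the output if present, in stage $i$ of the run on $\mathcal P_{i-1}$. By Claim 1, the method stops almost surely on this problem, so $Z_i$ is almost surely finite.

We have $u_k\rightharpoonup0$, $w_k\rightharpoonup0$ and $\mu_k\ge L$. Using also Claim 3, we can take $k_i$ large enough, and $I_i$ short enough, that the following event $\mathcal E_i$ has probability at least $1-\delta/(n+1)$:

- every point of $Z_i$ has $i$-th coordinate at most $\gamma/2$ in absolute value;
- if $i$ is a switch, no mapping query in $Z_i$ has $t\in I_i$.

Run all the problems with the same seed, and assume that all the events $\mathcal E_i$ occur. We show by induction that the runs on $\mathcal P_{i-1}$ and $\mathcal P_i$ have the same stage $i$.

For $i=0$, the two problems have the same mappings, and no proximal query is answered in stage $0$. For $i\ge1$, the induction hypothesis says that the points in stage $i-1$ of the run on $\mathcal P_{i-1}$ form the set $Z_{i-1}$. In particular, $Z_{i-1}\subset Z_i$.

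*Case 1.* Constraint $i$ is a slab. It affects only proximal answers. Since $\nu(i)=\nu(i-1)+1$, every proximal query $y$ answered in stage $i$ belongs to $Z_{i-1}$. Hence $|y_{i-1}|,|y_i|\le\gamma/2$. The query already satisfies the slab, so both projections are unchanged.

*Case 2.* Constraint $i$ is a switch. It affects only mapping answers, and stages $i-1$ and $i$ coincide. Every mapping query in this stage has $x_{i-1}\le\gamma/2\le r/4$ and $t\notin I_i$. Hence $q_i=0$, and the answer is unchanged.

This completes the induction. If the run on $\mathcal P_n$ makes at most $Jm$ proximal calls, its output belongs to $Z_n$, which proves Claim 4.

Since $\gamma/2<r/2$, Claims 2 and 4 prove the theorem. $\square$

Taking $L=\|A\|/2$ and $\delta=1/4$ in Theorem 2, and using Theorem 1, we obtain (3).

**Corollary 1.** *Suppose that $\|A\|_e>\|A\|/2$, as holds for any nonzero multiple of the identity on an infinite-dimensional space. Let $a\ge64$. Consider methods that return an $(\varepsilon,\rho)$-feasible point with probability at least $1/2$ on every problem with this $A$, of size at most $R$, satisfying Assumption 1. Their least worst-case expected number of proximal calls is*
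$$
\Theta\big(a\min\{a,\ 1+\sqrt{\bar\kappa}\,b\}\big).
$$
*The order is unchanged if we also require the method to be deterministic, to know none of $\|A\|$, $R$ and $\kappa$, and to return a point with $h(x)\le h(\bar x)$.*

**Remark 2.** *The hard functions $g_j$ are indicators. Hence Theorem 2 remains true if a proximal call may use any parameter $\lambda$ and also returns the values of the $g_j$. The theorem applies in particular to the algorithm of [1], stopped after any prescribed number of iterations, with any choice of inertial parameters.*

**Remark 3.** *For a deterministic method limited to $q$ calls in total, the same lower bound holds for $A=LI$ on $\mathbb R^d$ when $d\ge q+n+4$, with $n$ as in the proof. In Claim 4, use a fixed rule to choose the $i$-th coordinate vector orthogonal to $Z_i$ and to the vectors already used. By (11) and induction on $i$, only countably many vectors can arise, so Claim 3 still applies.*

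## 4. Applications

### 4.1. Application to Strict Pseudocontractions and Feasibility Constraints

The case $\kappa=0$ includes nonexpansive mappings, metric projections and resolvents of maximal monotone operators on $H_1$. It also includes $U_i=I$, which gives the problems treated in Corollary 1 and in (44) of [1].

**Corollary 2.** *Let Assumption 1 hold with $\omega$-strict pseudocontractions $U_i$, for a problem of size at most $R$. For every $\rho>0$, Algorithm 1 returns an $(\varepsilon,\rho)$-feasible point with $h(x)\le h(\bar x)$ after $O(1+\|A\|R/\varepsilon)$ proximal calls.*

No error bound and no knowledge of the values $\min g_j$ is needed, and there is no logarithmic factor. For comparison, the bisection methods of [10,11] have logarithmic factors and no fixed point constraints. They allow a merely convex upper level and control the lower-level value gap, which Corollary 2 does not do.

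### 4.2. Application to a Fixed Linear Operator

If mapping calls are free, compactness of $A$ removes the interaction between the two tolerances.

**Proposition 1.** *Let Assumption 1 hold with a known compact operator $A$ and a known size bound $R$. For every $\rho>0$, an $(\varepsilon,\rho)$-feasible point can be found with finitely many mapping calls and $\lceil4a\rceil$ proximal calls.*

**Proof.** Let $c_0=\arg\min h$, and let $B_0$ be the closed ball of radius $R$ about $c_0$. It contains $\bar x$. By compactness, $B_0$ is covered by finitely many sets of the form
$$
F_i=\{x\in B_0:\|Ax-y^{(i)}\|\le\varepsilon/4\}.
$$

Start with $\Pi=B_0$ and process the $F_i$ in turn. While $F_i\cap\Pi\ne\emptyset$, let $x$ be the projection of $c_0$ onto this set. If $S(x)\le\rho$, store $x^{(i)}=x$ and pass to the next index. Otherwise, replace $\Pi$ by $\Pi\cap K_S(x)$. By (5), each repetition increases $\|x-c_0\|^2$ by more than $\rho^2$, so the process ends.

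The final set $\Pi$ is closed and convex and contains $\bar x$. Every $F_i$ that meets $\Pi$ has a stored point.

Apply FISTA to $f$ on $\Pi$, starting from $P_\Pi c_0$. By [5, Theorem 4.4], $k$ gradient evaluations give $x\in\Pi$ with
$$f(x)-f(\bar x)\le\frac{2\|A\|^2R^2}{(k+1)^2}.$$
For $k=\lceil4a\rceil$, Lemma 1 (iii) gives $E(x)\le\varepsilon/2$. Choose $i$ with $x\in F_i$ and return $x^{(i)}$. Then $S(x^{(i)})\le\rho$ and $E(x^{(i)})\le E(x)+\|A(x-x^{(i)})\|\le\varepsilon$. $\square$

This exhaustive search may need very many mapping calls, and it concerns only the lower level. Together with Theorems 1 and 2, it gives a dichotomy.

**Corollary 3.** *Fix a known $A\ne0$, a size bound $R$ and $\kappa\in(0,\infty]$, and let mapping calls be free. As $\varepsilon\to0$, the optimal worst-case number of proximal calls needed to find an $(\varepsilon,\varepsilon)$-feasible point is $O(\varepsilon^{-1})$ if $A$ is compact, and $\Theta(\varepsilon^{-2})$ otherwise.*

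## 5. Example

Let $A=I$ on $\ell^2$, $R=1$ and $\omega=0$. Table 1 lists the orders given by Corollary 1 as $\varepsilon\to0$. The entries are proved bounds, not experimental results.

**Table 1.** Optimal order of the number of proximal calls.

| Mappings $U_i$ (demiclosed) | $\rho$ fixed | $\rho=\sqrt\varepsilon$ | $\rho=\varepsilon$ |
|---|---|---|---|
| Nonexpansive | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| Quasi-nonexpansive and $(1+\varepsilon)$-Lipschitz | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $\varepsilon^{-3/2}$ |
| Quasi-nonexpansive | $\varepsilon^{-1}$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-2}$ |

The reason for the difference is already visible in $\mathbb R^2$. For any continuous $\varphi:\mathbb R^2\to(0,1]$, the operator $T_1x=\varphi(x)x$ satisfies (2) and has zero set $\{0\}$. We can make $\varphi$ arbitrarily small at $(1,0)$ and $(0,1)$, and equal to $1$ at their midpoint. Accelerated methods form averages, and an average of approximate fixed points of a demimetric mapping can have a large residual. Lemma 3 controls this effect on sets of radius about $\rho/\sqrt\kappa$. Theorem 2 shows that no other method avoids the resulting cost.

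## 6. Conclusions

We have determined, up to absolute constants, the worst-case number of proximal evaluations needed for problem (1) in infinite dimensions, when the strongly convex upper-level function is given explicitly. One strongly convergent inertial algorithm attains this number without knowing the operator norm, the size of the problem or the defect of the mappings. For strict pseudocontractions, the proximal constraints keep their accelerated cost $O(\|A\|R/\varepsilon)$. For general demimetric mappings, that cost is multiplied by $R/\rho$ until it reaches the unaccelerated order. We have not claimed that the number of mapping calls is optimal.
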